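\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\title{Approximating Quadratic 0-1 Programming\\ with Arbitrarily Many Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a quadratic function with non-negative coefficients can be maximized over the 0-1 points of a packing polytope, when the number $p$ of constraints is unrestricted and the constraints are accessed through a separation oracle.

Let $W\ge 3$ be the width of the constraints and let $\lambda=p^{1/(W-2)}$. This is essentially the factor that randomized rounding loses on a linear objective. For a quadratic objective in $n$ variables, we show that the optimal approximation ratio is $n^{1/3}\lambda^{5/3}$ up to logarithmic factors, for $\lambda$ ranging from a constant to $n$. The upper bound is a randomized polynomial-time algorithm, and the lower bound is unconditional. If all budgets may be exceeded by a factor $\beta\le n^{1/4}$ with $\beta W\ge\log(pn^4)$, the optimal ratio becomes $(n/\beta^4)^{1/3}$, again up to logarithmic factors.
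\end{abstract}

\section{Introduction}

The subject of this paper is the program
\begin{eqnarray*}
\max\ \ f(x)&=&\sum_{u<v}b_{uv}x_ux_v+\sum_u c_ux_u\\
\text{subject to}\quad a_i^Tx&\le& W,\qquad i=1,\dots,p,\\
x&\in&\{0,1\}^n,
\end{eqnarray*}
where $b_{uv},c_u\ge0$ and $a_i\in[0,1]^n$. Any packing system with positive budgets takes this form after its rows are scaled, and $W$ is called its \emph{width}. Following Kapoor and Kaul \cite{KK}, we call the problem PIQP.

Kapoor and Kaul round a relaxation with hyperbolic constraints. They give the ratio $O(a_{\max}\sqrt n\log^{2+\gamma}n)$ for any fixed $\gamma>0$, where $a_{\max}$ is the largest entry of the unscaled integer matrix. Their analysis takes $p$ to be bounded or logarithmic. Their relaxation has no need for this restriction, since it can be solved given only a way to find a violated constraint. Large systems of this kind are common. For example, a portfolio of interdependent projects may have to stay within budget in each of exponentially many cost scenarios. This raises a question: \emph{what is the best approximation ratio for PIQP when the number of constraints is unrestricted?}

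For a linear objective the answer is classical. One solves the linear program, scales the solution down by about $p^{1/W}$, and rounds the coordinates independently \cite{RT,Sri}. Chekuri and Khanna \cite{CK} show that a loss of roughly this size is unavoidable. In particular, the loss is constant when $W=\Omega(\log p)$, however large $p$ is.

For a quadratic objective, earlier work concerns special constraints. A single cardinality constraint gives the Dense $k$-Subgraph problem. Feige, Kortsarz and Peleg \cite{FKP} approximate it within $O(n^{1/3})$ and slightly better, and Bhaskara et al.\ \cite{BCCFV} within $O(n^{1/4+\epsilon})$. A single general constraint gives the Quadratic Knapsack problem, for which Taylor \cite{Tay} obtains $O(n^{2/5+\epsilon})$. Partition constraints give Max-Rep, for which Charikar, Hajiaghayi and Karloff \cite{CHK} obtain $O(n^{1/3})$. None of these papers has a matching lower bound. El Housni, Foussoul and Goyal \cite{EFG} allow general packing polytopes, but treat the continuous problem with the particular objective $x^Ty$.

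One can also ask for the full optimal value at the price of larger budgets. Without its scaling step, the rounding in \cite{KK} keeps the full value in expectation and multiplies the expected loads by $O(\sqrt{n/W})$. For one cardinality constraint this is the Smallest $m$-Edge Subgraph problem, where the factor $n^{3-2\sqrt2+\epsilon}$ suffices \cite{CDK}.

\subsection{Our Results and an Outline}

We assume $W\ge3$ and let $\lambda$ be any number with $\lambda\ge p^{1/(W-2)}$. We give a randomized polynomial-time algorithm with ratio
\[
O\big(n^{1/3}\lambda^{5/3}\log^4n\big)
\]
(Theorem~\ref{thm:main}). We prove that for $44\le\lambda\le n$, every algorithm making polynomially many separation queries has ratio
\[
\Omega\big(n^{1/3}\lambda^{5/3}/\log^2n\big),
\]
whatever its running time (Theorem~\ref{thm:lower}). Gaining a factor $n^{\epsilon}$ takes $2^{n^{\Omega(\epsilon)}}$ queries.

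When $\lambda$ is constant, linear objectives are easy and the quadratic ratio is $n^{1/3}$. So the improvement from $n^{1/3}$ to $n^{1/4}$ for Dense $k$-Subgraph does not extend to general packing constraints. For larger $\lambda$ one might expect to pay $\lambda^2$, since both variables in a product are scaled down. The true price is only $\lambda^{5/3}$.

The same methods settle the trade-off with larger budgets. If the budgets may be exceeded by a factor $\beta\le n^{1/4}$, and $\beta W\ge\log(pn^4)$, the optimal ratio is $(n/\beta^4)^{1/3}$ up to logarithmic factors (Theorems~\ref{thm:aug} and~\ref{thm:auglower}). Thus the factor needed to recover the optimal value, up to logarithms, is $n^{1/4}$.

The proofs use three tools.
\begin{enumerate}
\item A lifted linear program in the style of Sherali and Adams \cite{SA}, with three roundings that sample vertices, edges, and a neighborhood. These three kinds of solution go back to \cite{FKP}, and related ones appear in \cite{CHK}. Here one application of H\"older's inequality bounds the product of their values over any packing polytope.
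\item A cancellation between two of the rounding losses. Sampling edges loses $\lambda^2$ only when the degrees are small compared with $W$. In that case a neighborhood nearly fits within the budgets without scaling. The two losses multiply to $\lambda^3$, and this produces the exponent $5/3$.
\item A hidden random solution, as in the oracle lower bounds for submodular functions \cite{GHIM,SF}. We combine it with covering families that keep the number of constraints below $\lambda^{W-2}$.
\end{enumerate}

The bound is optimal as a function of $n$ and $\lambda$. We do not claim optimality for every pair $(p,W)$. In particular, the lower bounds use superpolynomially many constraints and say nothing about short explicit systems.

Section~2 fixes the model and collects the probabilistic tools. Section~3 introduces the linear program. Section~4 describes and analyzes the algorithms, and Section~5 proves the lower bounds. The appendix removes the assumption on the width when there are few constraints.

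\section{Preliminaries}

\subsection{Preliminaries-A}

We identify 0-1 vectors with sets of \emph{items}, and write $a(T)=\sum_{u\in T}a_u$ for a row $a$. Logarithms are to base 2. We assume $n\ge16$ and put $\ell=\lceil\log n\rceil+1$. Let
\[
P=\{x\in[0,1]^n: a_i^Tx\le W\text{ for all }i\}.
\]
A set $T$ is \emph{$\beta$-feasible} if $a_i(T)\le\beta W$ for all $i$, and \emph{feasible} if it is 1-feasible. The largest value of a feasible set is $\OPT$. Since $W\ge3$, every pair of items is feasible.

An algorithm is given $f$, $W$, the parameter $\lambda$ or $\beta$, and a bound $L$ on the encoding length of a row. It may query a rational point $x\in[0,1]^n$. The oracle then returns a row violated by $x$ or reports that $x\in P$. Polynomial time means polynomial in $n$, $L$ and the size of the given data, with no dependence on $p$. A linear program whose rows have polynomial encoding length and can be separated in polynomial time is solvable in polynomial time \cite[Theorem 6.4.9]{GLS}.

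For a graph $G$ on the items, let $e_G(U)$ be the number of edges spanned by $U$. Let $\mu(G)$ be the maximum of $e_G(U)$ over feasible $U$. The usual grouping of coefficients reduces the quadratic part of $f$ to unweighted graphs.

\begin{claim}\label{cl:graphs}
We can construct $O(\log n)$ graphs $G_k$ and numbers $w_k$ with $f(U)\ge w_ke_{G_k}(U)$ for all $U$, such that one of the following holds: the linear part of $f$ contributes at least $\OPT/2$ to an optimal solution, or $w_k\mu(G_k)=\Omega(\OPT/\log n)$ for some $k$.
\end{claim}
\begin{proof}
Let $b=\max b_{uv}$, so that $b\le\OPT$. The coefficients below $b/(2n^2)$ sum to at most $\OPT/4$. Divide the other coefficients into $O(\log n)$ classes $[w_k,2w_k)$, and let $G_k$ consist of the pairs in class $k$. If the linear part contributes less than $\OPT/2$, these classes together contribute at least $\OPT/4$.
\end{proof}

It suffices to bound the expected value of a random solution, where an outcome that violates the required budgets counts as zero. One query checks the budgets. In every case below, the expectation is at least an inverse polynomial fraction of the largest possible outcome. Hence the best of polynomially many trials attains half the expectation with high probability (w.h.p.).

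\subsection{Preliminaries-B}

We use two standard Chernoff bounds \cite[Chapter 4]{MU}. If $X$ is a sum of independent 0-1 variables, then
\begin{equation}\label{eq:chernoff}
\Prob[X\ge\tau]\le2^{-\tau}\ \text{ for }\tau\ge6\,\Ex X,
\qquad
\Prob[X\le\Ex X/2]\le e^{-\Ex X/8}.
\end{equation}

A \emph{sampler} is a list of sets $T$ of items, with probabilities $\pi_T$. It picks each entry independently with its probability and outputs the union $U$ of the picked sets. Its \emph{load} on a row $a$ is the sum of $a(T)$ over the picked entries, which is at least $a(U)$. For a base $K\ge1$, its \emph{cost} is the maximum over the rows $a$ of
\[
\sum_T\pi_T\big(K^{a(T)}-1\big).
\]
Deleting entries does not increase the cost. By independence, every row satisfies
\begin{equation}\label{eq:mgf}
\Ex\,K^{\mathrm{load}}=\prod_T\big(1+\pi_T(K^{a(T)}-1)\big)\le e^{\mathrm{cost}}.
\end{equation}
Put
\[
s=\max\{1,\lfloor W/\log n\rfloor\},\qquad\text{so that}\qquad s\ge\frac{W}{2\log n}.
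\]

\begin{lemma}\label{lem:room}
Let $\lambda\le n$ and $K=1000\lambda$. With probability at least $1/2$, the output of a sampler of cost at most $W$ is feasible and stays feasible when any $s+1$ items are added.
\end{lemma}
\begin{proof}
Let $\tau=W-s-1$. If $s=1$, then $\tau=W-2\ge W/3$. Otherwise $2\le s\le W/4$, so $W\ge8$ and again $\tau\ge W/3$. In both cases $s-1\le W/\log n$, and therefore
\[
\lambda^{-\tau}=\lambda^{s-1}\lambda^{-(W-2)}\le 2^W/p .
\]
By \eqref{eq:mgf} and Markov's inequality, a fixed row has load above $\tau$ with probability at most
\[
e^WK^{-\tau}\le e^W\,10^{-W}\,2^W/p\le\frac1{2p}.
\]
Take a union bound over the rows, and note that each further item adds at most 1 to a row.
\end{proof}

\section{A Linear Programming Approach}

Fix a graph $G$ with at least one edge and write $\mu=\mu(G)$. An \emph{arc} is an ordered pair of adjacent vertices, and $N(v)$ is the neighborhood of $v$. For non-negative vectors $x,y$ define
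\[
F(x,y)=\sum_{\text{arcs }(u,v)}x_uy_v .
\]

For powers of two $1\le d'\le d\le2^{\ell-1}$ we consider the program $\mathrm{LP}(d,d')$ below. Its variables are vectors $x,y$ and, for each vertex $u$, vectors $z_u=(z_{uv})_v$ and $q_u=(q_{uw})_w$. We require $z_{uv}=0$ unless $(u,v)$ is an arc. The objective is to maximize $Z=\sum_{u,v}z_{uv}$ subject to the following constraints, for all $u$ and $v$:
\begin{gather}
x,y\in P,\qquad z_u,q_u\in x_uP,\qquad z_{uv}\le y_v,\label{lp:body}\\
\sum_{v}z_{uv}\le d\,x_u,\qquad \sum_{u}z_{uv}\le d'y_v,\label{lp:deg}\\
\sum_{w\in N(v)}q_{uw}\ge\frac{d'}2\,z_{uv},\label{lp:path}\\
d\sum_ux_u\le4\ell^2Z.\label{lp:size}
\end{gather}
Here $z_u\in x_uP$ means that $0\le z_{uv}\le x_u$ for all $v$ and $a_i^Tz_u\le Wx_u$ for all $i$, and likewise for $q_u$. These constraints are linear. When $x_u>0$ they are separated by querying $z_u/x_u$, and when $x_u=0$ the explicit bounds force $z_u=0$. So the program can be solved in polynomial time.

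\begin{lemma}\label{lem:relax}
For some $d'\le d$, the value of $\mathrm{LP}(d,d')$ is at least $\mu/\ell^2$.
\end{lemma}
\begin{proof}
Let $S$ be a feasible set spanning $\mu$ edges. For $0\le i<\ell$, let $S_i$ consist of the vertices of $S$ whose degree in $G[S]$ lies in $(2^{i-1},2^i]$. For some $i\ge j$, there are $m\ge\mu/\ell^2$ edges with one end in $S_i$ and the other in $S_j$. Orient them from $S_i$ to $S_j$, arbitrarily if $i=j$, and put $d=2^i$ and $d'=2^j$.

Let $x$ and $y$ be the indicators of $S_i$ and $S_j$, let $z$ be the indicator of the oriented edges, and let $q_u=x_u\mathbf 1_S$. Then $Z=m$. Subsets of $S$ are feasible, which gives \eqref{lp:body}. The upper bounds on the degrees give \eqref{lp:deg}. Each vertex of $S_j$ has more than $d'/2$ neighbors in $S$, which gives \eqref{lp:path}. Finally, $|S_i|\,d/2\le2\mu\le2\ell^2m$, which gives \eqref{lp:size}.
\end{proof}

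We solve all these programs and keep a solution with the largest $Z$, together with its $d$ and $d'$. It defines three quantities:
\[
V_1=F(x,y),\qquad V_2=\frac Zd,\qquad V_3=\max_{u:\,x_u>0}F\Big(\frac{q_u}{x_u},\frac{z_u}{x_u}\Big).
\]
The next theorem shows that they cannot all be small.

\begin{theorem}\label{thm:product}
For every set $D$ of arcs,
\[
\Big(\sum_{(u,v)\in D}z_{uv}\Big)^3\le8\ell^2n\,\Big(\sum_{(u,v)\in D}x_uy_v\Big)V_2V_3 .
\]
In particular, $Z^3\le8\ell^2n\,V_1V_2V_3$.
\end{theorem}
\begin{proof}
We may restrict all sums to arcs with $z_{uv}>0$. On these arcs $x_u>0$ and $y_v>0$. For each $u$ with $x_u>0$, constraint \eqref{lp:path} gives
\[
V_3\ge\sum_v\frac{z_{uv}}{x_u}\sum_{w\in N(v)}\frac{q_{uw}}{x_u}\ge\frac{d'}2\sum_v\frac{z_{uv}^2}{x_u^2}.
\]
Multiply by $x_u$, sum over $u$, and use \eqref{lp:size}. This yields
\[
\sum_{u,v}\frac{z_{uv}^2}{x_u}\le\frac{2V_3}{d'}\sum_ux_u\le\frac{8\ell^2V_2V_3}{d'}.
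\]
By \eqref{lp:deg} we also have $\sum_{u,v}z_{uv}/y_v\le nd'$. Now write
\[
z_{uv}=(x_uy_v)^{1/3}\Big(\frac{z_{uv}^2}{x_u}\Big)^{1/3}\Big(\frac{z_{uv}}{y_v}\Big)^{1/3},
\]
sum over $D$, and apply H\"older's inequality with exponents $(3,3,3)$.
\end{proof}

\section{Randomized Algorithm}

\subsection{A Randomized Method}

This section proves the following upper bound.

\begin{theorem}\label{thm:main}
Let $W\ge3$ and $\lambda\ge p^{1/(W-2)}$. Given a separation oracle, one can find in polynomial time a feasible solution of PIQP whose value is w.h.p.\ within a factor $O(n^{1/3}\lambda^{5/3}\log^4n)$ of $\OPT$.
\end{theorem}

We keep the graph $G$ and the solution from Section~3. The roundings depend on a base $K\ge1$, which is fixed later, and on the number
\[
\zeta=\min\big\{K,\ \max\{1,d/W\}\big\}.
\]
Each rounding outputs a set $U$ and \emph{captures} some arcs that have both ends in $U$. Hence $e_G(U)$ is at least half the number of captured arcs.

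\paragraph{Solution 1.}
Put each $u$ in $U_1$ with probability $x_u/(2K)$, and each $v$ in $U_2$ with probability $y_v/(2K)$, all independently. Output $U_1\cup U_2$. The arcs from $U_1$ to $U_2$ are captured.

\paragraph{Solution 2.}
Capture each arc $(u,v)$ independently with probability $\zeta z_{uv}/(3K^2d)$. Output the ends of the captured arcs.

\medskip
For the last two solutions, let $u$ attain the maximum in $V_3$, and put $\bar q=q_u/x_u$ and $\bar z=z_u/x_u$. Both vectors lie in $P$, and $\sum_v\bar z_v\le d$.

\paragraph{Solution 3(a).}
Apply Solution 1 with $(\bar q,\bar z)$ in place of $(x,y)$.

\paragraph{Solution 3(b).}
Put each $w$ in $U_1$ independently with probability $\bar q_w/K$. Independently of this, form $U_2$ from $s$ independent draws. A draw returns $v$ with probability $\bar z_v/d$, and returns nothing with the remaining probability. Output $U_1\cup U_2$. The arcs from $U_1$ to $U_2$ are captured.

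\subsection{Analyzing the Objective Function}

Let $E_1,E_2,E_{3a},E_{3b}$ be the expected numbers of captured arcs. The definitions give
\begin{equation}\label{eq:values}
E_1=\frac{V_1}{4K^2},\qquad E_2=\frac{\zeta V_2}{3K^2},\qquad E_{3a}=\frac{V_3}{4K^2}.
\end{equation}

\begin{lemma}\label{lem:objective}
$\displaystyle\max\{E_1,E_2,E_{3a},E_{3b}\}\ge\frac{Z}{8\ell\,n^{1/3}K^{5/3}}$.
\end{lemma}
\begin{proof}
Let $E_3=\max\{E_{3a},E_{3b}\}$. We first show that
\begin{equation}\label{eq:e3}
E_3\ge\frac{V_3}{4K\zeta\log n}.
\end{equation}

\emph{Case (i): $\zeta=K$.} Then \eqref{eq:e3} follows from the value of $E_{3a}$.

\emph{Case (ii): $\zeta=\max\{1,d/W\}$.} In Solution 3(b), the vertex $v$ belongs to $U_2$ with probability
\[
1-\Big(1-\frac{\bar z_v}d\Big)^s\ \ge\ \frac12\min\Big\{1,\frac{s\bar z_v}d\Big\}\ \ge\ \frac{\bar z_v}2\min\Big\{1,\frac sd\Big\}\ \ge\ \frac{\bar z_v}{4\zeta\log n}.
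\]
Multiplying by $\bar q_w/K$ and summing over the arcs $(w,v)$ gives \eqref{eq:e3}.

The factor $\zeta$ cancels in the product $E_2E_3$. By Theorem~\ref{thm:product},
\[
E_1E_2E_3\ge\frac{V_1V_2V_3}{48K^5\log n}\ge\frac{Z^3}{384\,\ell^3nK^5}.
\]
The lemma follows because $384<8^3$.
\end{proof}

\subsection{Analyzing the Budget Function}

Solutions 1, 2 and 3(a) are samplers, and so is the choice of $U_1$ in Solution 3(b).

\begin{lemma}\label{lem:cost}
Each of these four samplers has cost at most $W$.
\end{lemma}
\begin{proof}
Fix a row $a$. By convexity, $K^{a_u}\le1+Ka_u$. So the cost of Solution 1 on this row is at most $(a^Tx+a^Ty)/2\le W$. The same argument covers Solution 3(a) and the choice of $U_1$ in Solution 3(b).

For Solution 2 we use
\[
K^{a_u+a_v}-1\le K(a_u+a_v)+K^2a_ua_v .
\]
By \eqref{lp:deg} and $d'\le d$,
\[
\sum_{u,v}z_{uv}(a_u+a_v)\le d\,a^Tx+d'a^Ty\le2dW.
\]
Next, $a^Tz_u\le Wx_u$ by \eqref{lp:body}, and $a^Tz_u\le dx_u$ by \eqref{lp:deg}. Hence
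\[
\sum_{u,v}z_{uv}a_ua_v\le\min\{d,W\}\,a^Tx\le W\min\{d,W\}.
\]
The cost on this row is therefore at most
\[
\frac{\zeta}{3K^2d}\Big(2KdW+K^2W\min\{d,W\}\Big)
=\frac W3\Big(\frac{2\zeta}K+\frac{\zeta}{\max\{1,d/W\}}\Big)\le W.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:feasible}
Let $\lambda\le n$ and $K=1000\lambda$. In each of the four solutions, conditioned on a given arc being captured, the output is feasible with probability at least $1/2$.
\end{lemma}
\begin{proof}
In Solutions 1, 2 and 3(a), the condition says that one or two specified entries of the sampler are picked. These entries contain $2\le s+1$ items. In Solution 3(b), the condition involves one specified entry and the $s$ draws, which together give at most $s+1$ items. In every case the remaining entries are independent of the condition and form a sampler of cost at most $W$. Apply Lemma~\ref{lem:room} to that sampler.
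\end{proof}

\subsection{Approximating PIQP}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\lambda>n$, the best pair of items is within a factor $n^2$ of $\OPT$, which suffices. Otherwise let $K=1000\lambda$.

For the linear part, maximize $c^Tx$ over $P$ and pick each item $u$ with probability $x_u/K$. This sampler has cost at most $W$. By Lemma~\ref{lem:room}, conditioned on a given item being picked, the output is feasible with probability at least $1/2$. So the linear part is approximated within $2K$ in expectation.

For each graph $G=G_k$ of Claim~\ref{cl:graphs}, run all four solutions. By Lemmas~\ref{lem:relax}, \ref{lem:objective} and~\ref{lem:feasible}, one of them satisfies
\[
\Ex\big[e_G(U)\cdot\mathbf 1[U\text{ is feasible}]\big]
\ge\frac14\cdot\frac{Z}{8\ell\,n^{1/3}K^{5/3}}
\ge\frac{\mu(G)}{32\,\ell^3n^{1/3}K^{5/3}}.
\]
Claim~\ref{cl:graphs} costs a further factor $O(\log n)$. We repeat all the roundings polynomially many times and return the best feasible set.
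\end{proof}

The same linear program tells us how to use larger budgets.

\begin{theorem}\label{thm:aug}
Let $W\ge3$ and let $\beta$ be a positive integer with $\beta W\ge\log(pn^4)$. Put $\alpha=\max\{1,(n/\beta^4)^{1/3}\}$. One can find in polynomial time a $\beta$-feasible set whose value is w.h.p.\ at least $\OPT/O(\alpha\log^4n)$.
\end{theorem}
\begin{proof}
We may assume $\beta\le n$, since otherwise every set is $\beta$-feasible, and that $n$ exceeds a suitable constant. Take $K=16$.

\emph{Budgets.} Suppose that several samplers are run in turn, each chosen according to the earlier outcomes, and that their costs always sum to at most $2\beta W$. Applying \eqref{eq:mgf} conditionally at each step gives $\Ex\,16^{\mathrm{load}}\le e^{2\beta W}$ for the total load on any row. So the union of the outputs fails to be $\beta$-feasible with probability at most
\[
p\,(e^2/16)^{\beta W}\le p\,2^{-\beta W}\le n^{-4}.
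\]
In particular, the sampler for the linear part in the previous proof now loses only a constant factor. It remains to treat one graph $G$ from Claim~\ref{cl:graphs}.

\emph{One step.} Given the solution of Section~3 for any graph, put $\hat x_u=\min\{1,\beta x_u\}$, $\hat y_v=\min\{1,\beta y_v\}$ and $\hat V=F(\hat x,\hat y)$. We claim that
\begin{equation}\label{eq:step}
\max\{\hat V,\ \beta V_2,\ \beta V_3\}\ge\frac{Z}{4\ell\alpha}.
\end{equation}
Since $z_{uv}\le\min\{x_u,y_v\}$, we have $\hat x_u\hat y_v\ge\min\{z_{uv},\beta^2x_uy_v\}$. Let $D$ be the set of arcs with $\beta^2x_uy_v<z_{uv}$. If $D$ carries less than half of $Z$, then $\hat V\ge Z/2$. Otherwise Theorem~\ref{thm:product} gives
\[
(Z/2)^3\le8\ell^2n\,\frac{\hat V}{\beta^2}\,V_2V_3\le8\ell^2\alpha^3\,\hat V\,(\beta V_2)(\beta V_3).
\]
This proves \eqref{eq:step}.

\emph{The algorithm.} Start with $U=\emptyset$ and perform at most $\beta$ rounds. In each round, solve the programs of Section~3 for the graph of edges not yet spanned by $U$, stopping if there are none. If $\hat V$ attains the maximum in \eqref{eq:step}, add to $U$ the output of Solution 1 applied to $(\hat x,\hat y)$, and stop. This sampler has cost at most $\beta W$. Otherwise add the output of Solution 2 or Solution 3(a), according to whether $V_2$ or $V_3$ is larger. By Lemma~\ref{lem:cost}, the total cost is at most $2\beta W$.

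\emph{Value.} Let $\mu=\mu(G)$. If a round starts with $e_G(U)<\mu/2$, then $Z\ge\mu/(2\ell^2)$ by Lemma~\ref{lem:relax}. By \eqref{eq:values} and \eqref{eq:step}, there is a fixed $\Delta=\Omega(\mu/(\ell^3\alpha))$ such that the conditional expected gain in $e_G(U)$ in such a round is at least $\Delta$ if it uses Solution 1, and at least $\Delta/\beta$ otherwise.

Thus, whenever the final set spans fewer than $\mu/2$ edges, the conditional expected gains sum to at least $\Delta$. If this event has probability at least $1/2$, then $\Ex\,e_G(U)\ge\Delta/2$. If not, then $\Ex\,e_G(U)\ge\mu/4$. Discarding the outcomes that are not $\beta$-feasible lowers the expectation by at most $n^{-2}=o(\Delta)$. Claim~\ref{cl:graphs} and repetition complete the proof.
\end{proof}

\section{Lower Bounds}

In both constructions the items are divided into groups, and $f(U)$ is the number of pairs in $U$ that lie in a common group. We start from a system of constraints that has no good solution. We then delete the few rows that exclude a randomly chosen good solution.

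\subsection{Hiding a Solution}

Fix an order on the rows of a system $\mathcal I$. The oracle for any subsystem returns the first violated row of that subsystem. For a set $S$, let $\mathcal I_S$ consist of the rows of $\mathcal I$ that $S$ satisfies. The data given to the algorithm are the same for all subsystems.

\begin{lemma}\label{lem:hide}
Let $S$ be a random set that violates each fixed row of $\mathcal I$ with probability at most $\eta$, and let $\beta\ge1$. Run a randomized algorithm that makes at most $Q$ queries on $\mathcal I_S$. With probability at least $1-(Q+1)\eta$, its output is either $\beta$-feasible for $\mathcal I$ or not $\beta$-feasible for $\mathcal I_S$.
\end{lemma}
\begin{proof}
Fix the random bits of the algorithm and run it on $\mathcal I$. Mark the rows returned by the oracle. If the output is not $\beta$-feasible for $\mathcal I$, also mark one row that shows this. At most $Q+1$ rows are marked, and they do not depend on $S$. So all of them lie in $\mathcal I_S$ with probability at least $1-(Q+1)\eta$. In that event the oracle for $\mathcal I_S$ gives the same answers, the output is the same, and the conclusion holds.
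\end{proof}

\subsection{Exact Budgets}

\begin{theorem}\label{thm:lower}
Let $44\le\lambda\le n$ and let $t\ge10\log n$ be an integer. For every randomized algorithm making at most $2^{t/2}$ queries, there is an instance of PIQP with $n$ items, 0-1 coefficients, $W\ge3$ and $p^{1/(W-2)}\le\lambda$ on which, with probability $1-o(1)$, the output is infeasible or has value
\[
O\Big(\frac{t^2}{n^{1/3}\lambda^{5/3}}\Big)\cdot\OPT.
\]
\end{theorem}
\begin{proof}
Let $g=\lfloor\lambda/44\rfloor$, $N=\lfloor(n/g)^{1/3}\rfloor$ and $W=tN$. Form $N^2$ groups of $Ng$ items each. Any leftover items appear in neither the objective nor the constraints.

\emph{The constraints.} For each group and each integer $k\ge1$, fix a partition of the group into $kg$ blocks of size at most $\lceil N/k\rceil$, with empty blocks allowed. A \emph{$k$-cover} is a union of $k$ of these blocks, and the only $0$-cover is the empty set. Covers have three properties:
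\begin{enumerate}
\item[(a)] any $k$ items of a group lie in a $k$-cover;
\item[(b)] a $k$-cover has at most $N+k$ items;
\item[(c)] a group has at most $\binom{kg}k\le(eg)^k$ different $k$-covers.
\end{enumerate}
Choose a set $J$ of $N$ groups, integers $k_j\ge0$ with $\sum_{j\in J}k_j=W+1$, and a $k_j$-cover $T_j$ in each group $j\in J$. For every such choice, $\mathcal I$ contains the row
\[
\sum_{j\in J}\ \sum_{u\in T_j}x_u\le W .
\]

\emph{Counting the rows.} There are at most $N^{2N}\le2^W$ choices of $J$, and at most $2^{W+N}\le4^W$ choices of the $k_j$. By (c),
\[
p\le8^W(eg)^{W+1}\le(22g)^{W+1}.
\]
Since $22g\le n$ and $W-2\ge3\log n$, we get
\[
p^{1/(W-2)}\le22g\cdot(22g)^{3/(W-2)}\le44g\le\lambda .
\]
The same bound holds for every subsystem.

\emph{All solutions of $\mathcal I$ are poor.} By (a), a feasible set has at most $W$ items in any $N$ groups. Its $N$ most heavily used groups therefore contribute at most $W^2/2$ pairs. Every other group contains at most $W/N=t$ of its items. So its value is at most
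\[
W^2/2+N^2t^2/2=t^2N^2.
\]

\emph{The hidden solution.} Choose a uniformly random set $J^*$ of $N$ groups. Form $S$ by keeping each item of these groups independently with probability $1/18$. We have $Ng\ge n^{1/3}/2$. So by \eqref{eq:chernoff}, with probability $1-o(1)$ every group of $J^*$ keeps at least $Ng/36$ items. In that case $f(S)=\Omega(N^3g^2)$.

Now fix a row. Any $t$ given groups all lie in $J^*$ with probability at most $N^{-t}$, so
\[
\Prob\big[|J\cap J^*|\ge t\big]\le\binom NtN^{-t}\le\frac1{t!}\le2^{-t}.
\]
If $|J\cap J^*|<t$, then by (b) the row has at most $tN+W+1\le3W$ items in the groups of $J^*$. The expected number of these in $S$ is at most $W/6$. By \eqref{eq:chernoff}, the row is then violated with probability at most $2^{-W}\le2^{-t}$. Hence we may take $\eta=2^{1-t}$.

\emph{Conclusion.} Apply Lemma~\ref{lem:hide} with $\beta=1$. With probability $1-o(1)$, the output on $\mathcal I_S$ is infeasible or has value at most $t^2N^2$. The set $S$ is feasible for $\mathcal I_S$, so the ratio is
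\[
\Omega(Ng^2/t^2)=\Omega(n^{1/3}\lambda^{5/3}/t^2).
\]
By averaging, some fixed $S$ gives the required instance.
\end{proof}

Taking $t=O(\log n)$ shows that Theorem~\ref{thm:main} is optimal up to a factor $O(\log^6n)$. Taking $t=\lceil n^{\epsilon/3}\rceil$ shows that an improvement by a factor $n^\epsilon$ needs $2^{n^{\Omega(\epsilon)}}$ queries.

\subsection{Larger Budgets}

\begin{theorem}\label{thm:auglower}
Let $1\le\beta\le n^{1/4}$ and $t\ge10\log n$ be integers. For every randomized algorithm making at most $2^{t/2}$ queries, there is an instance of PIQP with $n$ items, $W\ge3$ and $\beta W\ge\log(pn^4)$ on which, with probability $1-o(1)$, the output is not $\beta$-feasible or has value $O\big(t^2(\beta^4/n)^{1/3}\big)\cdot\OPT$.
\end{theorem}
\begin{proof}
Let $N=\lfloor(n/\beta)^{1/3}\rfloor$ and $W=tN$. Form $\beta N^2$ groups of $N$ items each. For every set $J$ of $\beta N$ groups, $\mathcal I$ has a row allowing at most $W$ items from these groups. Then
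\[
\log(pn^4)\le(\beta N+4)\log n\le\beta W.
\]

A set that is $\beta$-feasible for $\mathcal I$ has at most $\beta W$ items in its $\beta N$ most heavily used groups. These items form at most $\beta WN/2$ pairs. Every other group contains at most $t$ of its items. So its value is at most
\[
\beta tN^2/2+\beta N^2t^2/2\le\beta t^2N^2.
\]

Let $S$ be the union of a uniformly random set of $N$ groups. Then $f(S)=N\binom N2$. A fixed row is violated only if $J$ contains more than $t$ of these groups, which has probability at most $\binom{\beta N}t(\beta N)^{-t}\le2^{-t}$. Lemma~\ref{lem:hide} and averaging now give the ratio
\[
\frac{N-1}{2\beta t^2}=\Omega\big((n/\beta^4)^{1/3}/t^2\big).\qedhere
\]
\end{proof}

\section{Appendix}

For comparison with \cite{KK}, we note what Theorem~\ref{thm:main} gives for $p$ explicit constraints $a_i^Tx\le W_i$ with arbitrary non-negative entries and no assumption on the width.

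Let $W_0=3+\lceil\log p\rceil$. Call an item $u$ \emph{large} if $a_{iu}>W_i/W_0$ for some $i$. A feasible set has at most $pW_0$ large items. After the large items are deleted, the system can be scaled to width $W_0$, and Theorem~\ref{thm:main} applies with $\lambda=2$. This accounts for the terms of an optimal solution that involve no large item.

For each large item $u$ that is feasible alone, fix $x_u=1$ and keep only the terms containing $x_u$. What remains is a linear knapsack problem with the residual budgets. Delete the items that no longer fit. An optimal vertex of the linear relaxation has at most $p$ fractional coordinates, so either its integral part or the best single item is within a factor $p+1$ of the optimum, as in the appendix of \cite{KK}.

The best of all these solutions has ratio $O(n^{1/3}\log^4n)+pW_0(p+1)$. For $p\le\log n$ this is $O(n^{1/3}\log^4n)$, with no dependence on $a_{\max}$.

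\end{document}
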